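# Robust Estimation of a Single Regression Coefficient: Sharp Statistical and Computational Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of one coefficient, or any one linear functional, of a $k$-sparse linear model in dimension $p$. The covariance of the features is well conditioned but unknown, and an adversary replaces the features and labels of an $\varepsilon$-fraction of the $n$ samples. For the whole vector, statistical query bounds indicate that efficient methods cannot beat error $\sqrt\varepsilon$ until $n$ is about $k^4$. We show that a single functional escapes this barrier, and we determine its rate. For sub-Gaussian features and each $m\ge1$, we give an estimator with running time $p^{O(m)}\mathrm{poly}(n)$ and error of order

$$\varepsilon+\frac1{\sqrt n}+\frac{k\log p}{n}+\varepsilon k\sqrt{\frac{\log p}{mn}}.$$

No estimator can improve the first three terms. The fourth is matched, up to a constant, by a lower bound against polynomials of degree $m\log p$. We need no incoherence, minimum signal, sparse precision matrix or noise moment. Without sparsity, we obtain error $O(\varepsilon+n^{-1/2})$ in polynomial time from $O(p)$ samples. The method also handles features with only four moments. It uses the values of a non-convex objective at approximate KKT points, which are far more accurate than the points themselves.

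## 1 INTRODUCTION

A regression is often fitted to learn one number, such as the effect of a treatment. For clean high-dimensional data, this is done by the debiased LASSO (Zhang and Zhang, 2014; van de Geer et al., 2014; Javanmard and Montanari, 2014). With unknown covariance, the optimal error for one coefficient is $n^{-1/2}+k\log p/n$ (Ren et al., 2015; Cai and Guo, 2017). A single corrupted sample can ruin these estimators.

Work on corrupted samples has concentrated on the $\ell_2$ error of the whole vector. Its optimal dependence on the corruption proportion is $\varepsilon$, attained in exponential time (Gao, 2020). Efficient methods come close when the covariance is the identity (Balakrishnan et al., 2017; Liu et al., 2020). An unknown covariance makes the problem harder. Liu and Novikov (2024) obtain error $\sqrt\varepsilon$ from about $k^2/\varepsilon$ samples, and error $\varepsilon^{3/4}$ from about $k^4/\varepsilon^3$ samples. They also show that efficient statistical query algorithms need nearly $k^4$ samples to beat $\sqrt\varepsilon$. Without sparsity, the same barrier stands until $n$ is nearly $p^2$ (Diakonikolas et al., 2019; Adil et al., 2026).

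**Motivation.** Chen et al. (2013) and Maurya et al. (2026) seek guarantees for individual coordinates. The latter study KKT points of a trimmed LASSO, and state an $\ell_\infty$ bound of order $\varepsilon\log(1/\varepsilon)$ for $n=\Omega\big(k^3\log p/(\varepsilon^2\log^2(1/\varepsilon))\big)$. They assume mutual incoherence and a minimum weight. Their argument also needs $\sqrt k\,\varepsilon\log(1/\varepsilon)$ to be small, so $\varepsilon$ must vanish as $k$ grows. We ask how accurately a coefficient can be estimated without these conditions, and whether the $\sqrt\varepsilon$ barrier applies to it.

### 1.1 Main contributions and discussion

We take the noise level to be one in this discussion.

1. **The rate at every running time:** Theorem 1 gives the rate in the abstract. For $n\ge k^2\log p$, a polynomial-time algorithm estimates all coordinates within $O(\varepsilon+\sqrt{\log p/n})$, for any $\varepsilon$ below a constant. The guarantees above give only $\sqrt\varepsilon$ at sample sizes quadratic in $k$.

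2. **Matching lower bounds:** Theorem 2 identifies the minimax rate as $\varepsilon+n^{-1/2}+k\log p/n$, and matches the remaining term in the low-degree model. That term can dominate. For $k=n^{0.6}$ and $\varepsilon=n^{-0.2}$, the minimax error is $n^{-0.2}$, while our polynomial-time error and the low-degree bound are $n^{-0.1}$, up to logarithms.

3. **Dense models:** Error $O(\varepsilon+n^{-1/2})$ is attained in polynomial time once $n\ge Cp$. Confidence intervals of length $O(n^{-1/2})$ therefore survive $\sqrt n$ arbitrary outliers, even when $p$ is proportional to $n$.

4. **Other norms:** For fixed $\varepsilon$ and any fixed $q>2$, the whole vector can be estimated within $O(\varepsilon)$ in $\ell_q$, in polynomial time, from $O(k^2\log p)$ or $O(p)$ samples. Among the norms $\ell_q$ with $q\ge2$, only $\ell_2$ has the $\sqrt\varepsilon$ barrier.

5. **Heavy tails:** The noise needs no moments. If the features have only four moments, $O(k^2\log p/\varepsilon^2)$ samples still give error $O(\varepsilon)$.

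Several ingredients are known. Second-order insensitivity to nuisance parameters underlies profile likelihood (Murphy and van der Vaart, 2000) and orthogonal scores (Chernozhukov et al., 2018). We use a redescending loss (Hampel et al., 1986), the penalty of Zhang (2010), restricted convexity (Loh and Wainwright, 2015) and robust gradient descent (Prasad et al., 2020). Pairing samples and filtering or clipping features follow Pensia et al. (2020) and Liu and Novikov (2024). The parameter $m$ plays the role it has in certifying restricted isometry (Ding et al., 2021).

Two steps are new, to our knowledge. We compute a high-dimensional profile objective to accuracy $O(\varepsilon)$ from corrupted data. We then read off the coefficient from an exact symmetry of that profile. Neither step uses sample splitting, which does not provide independence against an adversary who sees all the data.

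## 2 DATA GENERATION PROCESS

The clean samples are i.i.d. and satisfy

$$y_i=\langle X_i,\theta^*\rangle+e_i,\qquad i\in[n].$$

The features $X_i\in\mathbb R^p$, with $p\ge2$, have mean zero and unknown covariance $\Sigma$. The support $S$ of $\theta^*$ has at most $k$ elements. The noise $e_i$ is independent of $X_i$, and we assume only that $\Pr(|e_i|\le\sigma)\ge1/2$.

**Corruption Model:** An adversary inspects the clean samples and replaces at most $\varepsilon n$ of them arbitrarily. We observe the result, denoted $(\tilde X_i,\tilde y_i)_{i\in[n]}$. Our question is the following.

*Given a fixed unit vector $a$, how well can $\langle a,\theta^*\rangle$ be estimated, and in how much time?*

We write $\|\cdot\|$ for the Euclidean norm, $X$ for the clean design matrix, and $\|z\|_n^2=\frac1n\sum_i z_i^2$. For a set $W$ of coordinates, $v_W$ is $v$ with the entries outside $W$ set to zero.

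## 3 A NON-CONVEX FORMULATION

Taking differences of disjoint pairs of samples makes the noise symmetric. It halves $n$ and at most triples $\varepsilon$. In this section we assume that this has been done.

Fix parameters $\gamma\in(0,1/4]$, $B,R\ge1$, $\lambda\ge0$ and an integer $s\ge k$. Let $\psi$ be the odd function with

$$\psi(x)=x\quad(0\le x\le B),\qquad \psi(x)=\max\{B-\gamma(x-B),0\}\quad(x>B).$$

The loss $\ell(x)=\int_0^x\psi$ is even and takes values in $[0,M]$, where $M=B^2/\gamma$. The penalty is $\pi(x)=\lambda|x|-\gamma x^2/2$ for $|x|\le\lambda/\gamma$, and $\pi(x)=\lambda^2/(2\gamma)$ otherwise.

Let $u$ be a unit vector supported in a set $A$ with $|A|\le s$, and put $t^*=\langle u,\theta^*\rangle$. On the clean data, define

$$L(\theta)=\frac1n\sum_i\ell(y_i-\langle X_i,\theta\rangle),\qquad F(\theta)=L(\theta)+\sum_{l\notin A}\pi(\theta_l).$$

Let $\tilde F$ be the same objective on the observed data. Since the loss is bounded,

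$$|\tilde F(\theta)-F(\theta)|\le M\varepsilon\quad\text{for every }\theta.\tag{1}$$

**Definition 1 (Profile).** Let $\mathcal D=\{\theta:\|\theta-\theta^*\|\le R,\ |\operatorname{supp}\theta\setminus S|\le2s\}$. The profile is

$$P(t)=\min\{F(\theta):\theta\in\mathcal D,\ \langle u,\theta\rangle=t\}.$$

The set $\mathcal D$ is used only in the analysis. The next lemma shows that $t^*$ is nearly the midpoint of a horizontal chord of $P$.

**Lemma 1.** *With probability at least $1-\delta$,*

$$|P(t^*+1)-P(t^*-1)|\le M\sqrt{\frac{2\log(2/\delta)}n}+\frac{k\lambda^2}{2\gamma}.$$

*Proof.* Let $P^\circ$ be the profile obtained by dropping the penalty on $S$. Then $0\le P-P^\circ\le k\lambda^2/(2\gamma)$. In the variable $h=\theta-\theta^*$, the value $P^\circ(t^*\pm1)$ is the minimum of

$$\frac1n\sum_i\ell(e_i-\langle X_i,h\rangle)+\sum_{l\notin A\cup S}\pi(h_l)$$

subject to $\|h\|\le R$, $|\operatorname{supp}h\setminus S|\le2s$ and $\langle u,h\rangle=\pm1$. These two constraint sets are deterministic, non-empty and negatives of each other.

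The objective is invariant under $(e,h)\mapsto(-e,-h)$. Hence $Z=P^\circ(t^*+1)-P^\circ(t^*-1)$ changes sign with $e$, and $\mathbb EZ=0$. Changing one sample changes $Z$ by at most $2M/n$. McDiarmid's inequality finishes the proof. □

Both non-convexities are used here. The bounded loss gives (1) and the concentration. The bounded penalty limits the cost of not knowing $S$ to $O(k\lambda^2)$.

## 4 ESTIMATION GUARANTEES

Fix $K\ge1$. The constants $c,C>0$, and those hidden by $\lesssim$, depend only on $K$. The estimator is given $k,\varepsilon,\sigma$ and $K$.

**Assumption 1 (Positive Definiteness).** $\Sigma\succeq I/K$.

**Assumption 2 (Sub-Gaussian Features).** $\mathbb E\exp(\langle X_i,v\rangle^2/K^2)\le2$ for every unit vector $v$.

**Assumption 3 (Four Moments).** $\mathbb E\langle X_i,v\rangle^4\le2K^4$ for every unit vector $v$.

Assumption 2 implies Assumption 3. Assumption 1 concerns all of $\Sigma$, whereas Maurya et al. (2026) combine a bound on $\Sigma_{SS}$ with incoherence. Neither of these two sets of conditions implies the other.

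**Theorem 1.** *Suppose that Assumption 1 and one of the following hold.*

- *(a) Assumption 2 holds, $m\ge1$ is an integer, and $r=\frac{k\log p}n+\varepsilon k\sqrt{\frac{\log p}{mn}}$.*
- *(b) Assumption 3 holds, $m=1$, and $r=k\sqrt{\log p/n}$.*
- *(c) Assumption 2 holds, $\theta^*$ is arbitrary, $p\le cn$, $m=1$, and $r=0$.*

*Suppose also that $\varepsilon+r\le c$. For each unit vector $a$ and each $\delta\in(0,1)$, the output $\hat\theta_a$ of Algorithm 2 satisfies*

$$|\hat\theta_a-\langle a,\theta^*\rangle|\le C\sigma\Big(\varepsilon+\sqrt{\frac{\log(2/\delta)}n}+r\Big)$$

*with probability at least $1-\delta-1/p$. The exceptional event of probability $1/p$ does not depend on $a$. The running time is $p^{O(m)}$ times a polynomial in the input size.*

Taking $m=1$ gives polynomial time. Taking $m=n$ in (a) gives $r\lesssim k\log p/n$, which is the minimax rate.

*Proof Overview.* Proximal gradient descent on the clean objective is a contraction on $\mathcal D$, and its fixed point attains $P(t)$. We simulate each step from the observed data with Euclidean error $O(\sqrt\varepsilon)$. This yields an $O(\sqrt\varepsilon)$-approximate KKT point, whose value is within $O(\varepsilon)$ of $P(t)$. The profile is strongly convex, so bisection and Lemma 1 locate $t^*$.

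The main difficulty is that the profile minimizers are not $k$-sparse. They may have about $n/\log p$ non-zero entries, far more than a polynomial-size sparse eigenvalue relaxation can handle. We therefore reweight the samples twice. The first weighting only identifies the coordinates that could become active. The second controls the full spectrum on those coordinates. The first weighting needs $\lambda^2\gtrsim\varepsilon\sqrt{\log p/(mn)}$, which produces the last term of the rate through Lemma 1. Appendix A gives the details. □

A union bound over the coordinates gives the following.

**Corollary 1.** *Under the conditions of Theorem 1, with probability at least $1-2/p$, the coordinatewise estimates satisfy*

$$\|\hat\theta-\theta^*\|_\infty\le C\sigma\big(\varepsilon+\sqrt{\log p/n}+r\big).$$

In particular, thresholding recovers the signed support when every non-zero coefficient exceeds twice this bound in magnitude.

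**Corollary 2.** *Let $q>2$ and $j=\lceil\varepsilon^{-4/(q-2)}\rceil$. Under the conditions of Theorem 1 with $m=1$, suppose that $r\le\varepsilon$ and $n\ge j\log p/\varepsilon^2$. Then an estimate with $\|\hat\theta-\theta^*\|_q\le C\sigma\varepsilon$ can be computed, with probability at least $1-2/p$, in time $p^{O(j)}$ times a polynomial.*

## 5 CONSTRUCTING AN ALGORITHM

**Pre-processing.** Take differences of disjoint pairs, and let $n$ now denote the number of pairs. Divide the labels by $2\sigma$. In case (b), clip each feature to $[-\tau,\tau]$, where $\tau=(n/\log p)^{1/4}$. Then divide the features by a large constant $C_0$.

We keep the same notation for the rescaled model. We replace $\varepsilon$ by $3\varepsilon$, and by $3\varepsilon+Ck\log p/n$ in case (b). We may assume $m\log p\le n$, since larger $m$ does not change the order of $r$.

**Parameters.** Put $\omega=\sqrt{\log p/(mn)}$. In cases (a), (b) and (c) respectively, put

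$$s=\lfloor c_0n/\log p\rfloor,\qquad s=\lfloor c_0\sqrt{n/\log p}\rfloor,\qquad s=p.$$

Lemma 2 supplies $C_0$, $c_0$, $\gamma$ and a constant $\eta\in(0,1)$. Set

$$R=4/\gamma,\qquad B=1+R\sqrt{2/\eta},\qquad N=1+\lceil\gamma^{-1}\log(2Rn)\rceil.$$

Set $\lambda=12B(s^{-1/2}+\sqrt{\varepsilon\omega})$ in cases (a) and (b). Set $\lambda=0$ and $k=p$ in case (c). In every case $k\le s$ and $k\lambda^2\lesssim r$.

**Weights.** Define

$$\mathcal B=\Big\{b\in[0,1]^n:\sum_ib_i\ge(1-\varepsilon)n\Big\},\qquad\tilde\Sigma(b)=\frac1n\sum_ib_i\tilde X_i\tilde X_i^\top.$$

Let $\mathcal E$ be the set of symmetric matrices whose principal submatrices of order at most $2m$ have spectral norm at most $m\omega$. In cases (a) and (b), we solve the following problem once:

$$\text{find }b\in\mathcal B\text{ and }E\in\mathcal E\text{ such that }\tilde\Sigma(b)\preceq I+E.\tag{2}$$

This is a semidefinite program of size $p^{O(m)}\mathrm{poly}(n)$. As usual, we treat such programs as solved exactly. A constant factor of slack in their constraints changes only constants.

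**Proximal maps.** The proximal map $\Gamma(x)=\arg\min_w\{(w-x)^2/2+\pi(w)\}$ equals $0$ for $|x|\le\lambda$, equals $x$ for $|x|\ge\lambda/\gamma$, and is linear in between. It is $1/(1-\gamma)$-Lipschitz, and $|\Gamma(x)-x|\le\lambda$.

The map $\Pi_{\rm free}$ applies $\Gamma$ to every coordinate, and we take $A=\emptyset$ when using it. The map $\Pi_t$ applies $\Gamma$ outside $A$ and replaces $z_A$ by $z_A+(t-\langle u,z\rangle)u$.

**Algorithm 1** STEP$(\theta,\Pi)$

1. For weights $w$, write $g(w)=\frac1n\sum_iw_i\psi(\tilde y_i-\langle\tilde X_i,\theta\rangle)\tilde X_i$.
2. Let $W=\operatorname{supp}\theta\cup A\cup\{l:|g(b)_l|>\lambda/2\}$, with $b$ from (2). In case (c), let $W=[p]$.
3. Find $b'\in\mathcal B$ with $\tilde\Sigma(b')_{WW}\preceq I$.
4. Return $\Pi(\theta+g(b')_W)$.

**Algorithm 2** ESTIMATE$(a)$

1. Set $\theta=0$. Let $\beta_0$ be the least power of two exceeding $(1+\max_i|\tilde y_i|)/\sqrt\gamma$.
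2. For $\beta=\beta_0,\beta_0/2,\dots,1$, run $N$ steps with $\Pi_{\rm free}$ on the labels $\tilde y_i/\beta$, starting from $\theta/\beta$, and set $\theta$ to $\beta$ times the result. Call the final vector $\theta^0$.
3. Let $A$ index the $\min(s,p)$ largest entries of $a$ in magnitude, and put $u=a_A/\|a_A\|$. Define $\hat P(t)$ as the value of $\tilde F$ after $N$ steps with $\Pi_t$ from $\theta^0$.
4. Bisect the interval $\langle u,\theta^0\rangle+[-1,1]$ until its length is at most $1/n$. At a midpoint $t$, keep the left half if $\hat P(t+1)>\hat P(t-1)$, and the right half otherwise. Let $\hat t$ be any point of the last interval.
5. Let $\check\theta$ keep the $k$ largest entries of $\theta^0$ in magnitude. Return $\|a_A\|\hat t+\langle a_{A^c},\check\theta\rangle$, converted to the original units.

## 6 LOWER BOUNDS

Call an instance *Gaussian* if its features are Gaussian with $I/4\preceq\Sigma\preceq9I/4$, its noise is centered Gaussian with variance at most one, and $\theta^*$ is $k$-sparse. These instances satisfy our assumptions with $\sigma=1$ and an absolute constant $K$.

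**Theorem 2.** *Let $p\ge10$, $2\le k\le p^{1/3}$, $k\log p\le n$ and $\varepsilon\le1/2$.*

1. *For every estimator of $\theta_1^*$, there are a Gaussian instance and an adversary for which the error is at least $c(\varepsilon+n^{-1/2}+k\log p/n)$ with probability at least $1/4$.*

2. *Let $D\ge2$ and $n\varepsilon^2\ge D^3$. Let $\mathbb Q$ be the law of $n$ clean samples with $\theta^*=0$, $\Sigma=I$ and standard Gaussian noise. There is a law $\mathbb P$ which, outside an event of probability $e^{-\varepsilon n/6}$, produces an $\varepsilon$-corrupted sample from a Gaussian instance with*
$$|\theta_1^*|\ge c\min\Big\{1,\frac{\varepsilon k\log p}{\sqrt{nD}}\Big\},$$
*such that every polynomial $f$ of degree at most $D$ in the data satisfies*
$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|\le2p^{-1/12}\sqrt{\operatorname{Var}_{\mathbb Q}f}.$$

An estimator with error below half this gap would distinguish $\mathbb P$ from $\mathbb Q$. Degree $m\log p$ is the usual proxy for time $p^{O(m)}$ (Kunisky et al., 2019). At that degree, the gap equals the last term of our rate up to a constant. Part 2 is an unconditional statement about polynomials. For general algorithms it is evidence of hardness, and not a proof.

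*Proof Overview.* We correlate both the label and the first feature, at level $\rho$, with a hidden sparse combination of the other features. This moves $\theta_1^*$ by order $\rho^2$, as in the clean lower bounds of Ren et al. (2015) and Cai and Guo (2017). The outliers then cancel these correlations, so that only second-order information about the hidden direction remains. See Appendix A.5. □

**Remark.** The construction also gives a reduction. Suppose that $Z_1,\dots,Z_n$ come either from $N(0,I)$ or from a contaminated $N(\mu v,I)$, where $v$ is a sparse unit vector and $\mu\le1$. Draw independent standard Gaussians $x_i,y_i$ and $G_i\sim N(0,I)$. Put $\alpha_i=(x_i+y_i)/\sqrt{8\log n}$, so that all $|\alpha_i|\le1$ with high probability. Use $y_i$ as the label and $(x_i,\ \alpha_iZ_i+\sqrt{1-\alpha_i^2}\,G_i)$ as the features.

The uncorrupted samples then follow the model of Appendix A.5, with $\rho=0$ or $\rho^2=\mu^2/(4\log n)$. Estimating $\theta_1^*$ within $\mu^2/(20\log n)$ therefore solves robust sparse mean detection. Under a variant of the planted clique conjecture, and in the parameter ranges they treat, Brennan and Bresler (2020) show that this task is hard when $\mu^2=\tilde o(\varepsilon k/\sqrt n)$.

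## 7 CONCLUSION AND FUTURE DIRECTION

We determined the minimax error for one coefficient of a corrupted sparse linear model, together with a time–accuracy tradeoff that is tight in the low-degree model. The admissible corruption proportion is a small constant depending on $K$, and we do not claim that the term $k\sqrt{\log p/n}$ for heavy-tailed features is optimal. Generalized linear models remain open, because their noise cannot be made symmetric by taking differences.

# Supplementary Material

## A Formal Statements and Proofs

In Sections A.1–A.3 we work with the pre-processed model. Its noise is symmetric and satisfies $\Pr(|e_i|\le1)\ge1/4$. In case (b), $X_i$ denotes the clipped feature vector, and the clean label is redefined as $\langle X_i,\theta^*\rangle+e_i$. The clean samples remain i.i.d., so Lemma 1 applies.

### A.1 Regularity of the clean data

The following lemma is proved in Appendix B.

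**Lemma 2.** *The constants can be chosen so that, with probability at least $1-1/p$, at most $\varepsilon n$ observed samples differ from the clean ones and the following hold for all $8s$-sparse $v$.*

- *(R1) $\|Xv\|_n\le\|v\|$.*
- *(R2) For every $T\subseteq[n]$ with $|T|\le\eta n$, we have $\frac1n\sum_{i\notin T,\,|e_i|\le1}\langle X_i,v\rangle^2\ge3\gamma\|v\|^2$.*
- *(R3) For every $\beta\ge1$, we have $\big|\frac1n\sum_i\psi(e_i/\beta)\langle X_i,v\rangle\big|\le\gamma\|v\|/20$.*

*In cases (a) and (b), the following also hold.*

- *(R4) $X^\top X/n\preceq I+E$ for some $E\in\mathcal E$.*
- *(R5) $\|\nabla L(\theta^*)\|_\infty\le B/\sqrt s$.*

We work on this event from now on. Put $\Delta=9B\sqrt\varepsilon$. By taking $c$ small in Theorem 1, we ensure that

$$\varepsilon\le\eta,\qquad\Delta\le\gamma/40,\qquad\lambda\sqrt k\le\gamma/10.\tag{3}$$

Lemmas 3–5 use only (R1)–(R4). They therefore also apply after the labels and $\theta^*$ are divided by any $\beta\ge1$.

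**Lemma 3.** *Let $U\supseteq S$ with $|U|\le8s$. Let $\theta,\theta'$ be supported in $U$ and lie within distance $R$ of $\theta^*$. Then $\nabla L(\theta)-\nabla L(\theta')=H(\theta-\theta')$ for a symmetric matrix $H$ with $2\gamma I\preceq H_{UU}\preceq I$. Moreover,*

$$L(\theta')\ge L(\theta)+\langle\nabla L(\theta),\theta'-\theta\rangle+\gamma\|\theta'-\theta\|^2.\tag{4}$$

*Proof.* Take $H=\frac1n\sum_id_iX_iX_i^\top$, where $d_i\in[-\gamma,1]$ is the difference quotient of $\psi$ between the two residuals of sample $i$. Set $d_i=1$ if the residuals coincide.

Let $T$ contain the indices where $|\langle X_i,\theta-\theta^*\rangle|$ or $|\langle X_i,\theta'-\theta^*\rangle|$ exceeds $B-1$. By (R1), $|T|\le2nR^2/(B-1)^2=\eta n$. If $i\notin T$ and $|e_i|\le1$, both residuals lie in $[-B,B]$, so $d_i=1$. Conditions (R1) and (R2) now give $(3\gamma-\gamma)I\preceq H_{UU}\preceq I$. Applying this along the segment from $\theta$ to $\theta'$ and integrating gives (4). □

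### A.2 Analysis of the iteration

For a proximal map $\Pi$, write $\Psi_\xi(\theta)=\Pi(\theta-\nabla L(\theta)+\xi)$. Thus $\Psi_0$ is the exact step on the clean data.

**Lemma 4.** *If $\theta\in\mathcal D$, the programs used by STEP are feasible, and its output is $\Psi_\xi(\theta)$ for some $\xi$ with $\|\xi\|\le\Delta$.*

*Proof.* Put $g=-\nabla L(\theta)$, and let $O$ be the set of corrupted indices. Write $\psi_i$ and $\tilde\psi_i$ for the values of $\psi$ at the clean and observed residuals. For $w\in\mathcal B$,

$$g(w)-g=\frac1n\sum_{i\in O}w_i\tilde\psi_i\tilde X_i-\frac1n\sum_i\bar w_i\psi_iX_i,$$

where $\bar w_i=1$ on $O$ and $\bar w_i=1-w_i$ elsewhere. We have $\sum_{i\in O}w_i\le\varepsilon n$ and $\sum_i\bar w_i\le2\varepsilon n$. The Cauchy–Schwarz inequality gives, for every $v$,

$$|\langle g(w)-g,v\rangle|\le3B\sqrt\varepsilon\,\max\big\{(v^\top\tilde\Sigma(w)v)^{1/2},\ \|Xv\|_n\big\}.\tag{5}$$

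*First weighting, in cases (a) and (b).* By (R4), the indicator of the uncorrupted samples is feasible for (2). Split any vector $v$ into blocks of $m$ coordinates, in decreasing order of magnitude. The Euclidean norms of the blocks sum to at most $\|v\|+\|v\|_1/\sqrt m$. Hence every $E\in\mathcal E$ satisfies

$$|v^\top Ev|\le m\omega\big(\|v\|+\|v\|_1/\sqrt m\big)^2.$$

Since $m\omega\le1$, the maximum in (5) for $w=b$ is at most $2\|v\|+\sqrt\omega\|v\|_1$. The resulting bound is the support function of the sum of a Euclidean ball and a cube. Therefore

$$g(b)=g+\xi'+\zeta,\qquad\|\xi'\|\le6B\sqrt\varepsilon,\qquad\|\zeta\|_\infty\le3B\sqrt{\varepsilon\omega}\le\lambda/4.$$

By (R1), $\|g_J\|\le B$ whenever $|J|\le s$, and so $\|(g+\xi')_J\|\le2B$. A coordinate with $|g(b)_l|>\lambda/2$ has $|g_l+\xi'_l|>\lambda/4\ge3B/\sqrt s$. There are therefore fewer than $s$ such coordinates, and $|W|\le5s$.

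*Second weighting.* By (R1), the indicator of the uncorrupted samples is feasible in line 3. Applying (5) to vectors supported in $W$ gives $\|(g(b')-g)_W\|\le3B\sqrt\varepsilon$.

Define $\xi=g(b')-g$ on $W$ and $\xi=\xi'$ outside $W$. Then $\|\xi\|\le\Delta$. For $l\notin W$, we have $l\notin A$, $\theta_l=0$ and $|g_l+\xi_l|\le3\lambda/4$, so $\Gamma$ sends this coordinate to zero. Thus $\Pi(\theta+g(b')_W)=\Psi_\xi(\theta)$. In case (c), there are no coordinates outside $W$. □

**Lemma 5.** *Let $\Pi=\Pi_t$ with $d=|t-t^*|\le3$, or let $\Pi=\Pi_{\rm free}$ with $d=0$. If $\theta,\theta'\in\mathcal D$ and $\|\xi\|\le\Delta$, then $\Psi_\xi(\theta)\in\mathcal D$ and*

$$\|\Psi_\xi(\theta)-\Psi_0(\theta')\|\le(1-\gamma)\|\theta-\theta'\|+2\|\xi\|,\tag{6}$$

$$\|\Psi_\xi(\theta)-\theta^*\|\le(1-\gamma)\|\theta-\theta^*\|+\gamma/4+d.\tag{7}$$

*Proof.* Put $z=\theta-\nabla L(\theta)+\xi$. For $J\subseteq S^c$ with $|J|\le s$, we have $\|z_J\|\le R+B+1\le2B$. In cases (a) and (b), $\lambda\sqrt s>2B$, so at most $s$ coordinates outside $S$ have $|z_l|>\lambda$. In case (c) this is trivial. Hence $\Psi_\xi(\theta)$ has at most $s$ non-zero entries outside $S\cup A$.

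Let $U$ be the union of $S$, $A$ and the supports of $\theta$, $\theta'$, $\Psi_\xi(\theta)$ and $\Psi_0(\theta')$. Then $|U|\le8s$. The map $\Pi$ acts separately on the block $A$ and on each other coordinate, and is $1/(1-\gamma)$-Lipschitz on each. By Lemma 3,

$$\|\Psi_\xi(\theta)-\Psi_0(\theta')\|\le\frac{\|((I-H)(\theta-\theta')+\xi)_U\|}{1-\gamma}\le\frac{(1-2\gamma)\|\theta-\theta'\|+\|\xi\|}{1-\gamma}.$$

This proves (6).

The vector $\Psi_0(\theta^*)-\Pi(\theta^*)$ is supported in a set of at most $3s$ coordinates containing $A$. By the same Lipschitz bound and (R3), its norm is at most $\gamma/10$. Also $\|\Pi(\theta^*)-\theta^*\|\le\lambda\sqrt k+d$. These bounds, (3), and (6) with $\theta'=\theta^*$ give (7). The right side of (7) is at most $(1-\gamma)R+4=R$, so $\Psi_\xi(\theta)\in\mathcal D$. □

**Lemma 6.** *On $[t^*-3,t^*+3]$, the function $P(t)-\gamma t^2/2$ is convex. If $\theta^0\in\mathcal D$, then $|\hat P(t)-P(t)|\lesssim\varepsilon+n^{-2}$ on this interval.*

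*Proof.* Let $\theta,w\in\mathcal D$ and $\|\xi\|\le\Delta$. Put $z=\theta-\nabla L(\theta)+\xi$, $\theta^+=\Pi_t(z)$, $h=w-\theta^+$ and $\mu=t-\langle u,z\rangle$.

The function $\pi(x)+\gamma x^2/2$ is convex. The optimality condition for $\Gamma$ therefore gives, for $l\notin A$,

$$\pi(w_l)\ge\pi(\theta_l^+)+(z_l-\theta_l^+)h_l-\gamma h_l^2/2.$$

On $A$ we have $(z-\theta^+)_A=-\mu u$. Sum the inequalities above over $l\notin A$ and add (4). This gives

$$F(w)\ge F(\theta^+)+\mu\langle u,h\rangle+\tfrac\gamma2\|h\|^2+\langle\nabla L(\theta^+)+z-\theta^+,h\rangle.$$

By Lemma 3, the last vector paired with $h$ equals $(I-H)(\theta-\theta^+)+\xi$. The set $S$ and the supports of $\theta,\theta^+,w$ together have at most $7s$ elements. Hence

$$F(w)\ge F(\theta^+)+\mu(\langle u,w\rangle-t)+\tfrac\gamma2\|h\|^2-\big(\|\theta-\theta^+\|+\|\xi\|\big)\|h\|.\tag{8}$$

By Lemma 5, $\Psi_0$ is a contraction of the closed set $\mathcal D$, so it has a fixed point $\bar\theta_t$. Take $\theta=\theta^+=\bar\theta_t$ and $\xi=0$ in (8), and call the multiplier $\mu_t$. We obtain $P(t)=F(\bar\theta_t)$ and

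$$P(t')\ge P(t)+\mu_t(t'-t)+\tfrac\gamma2(t'-t)^2.$$

Thus $P(t)-\gamma t^2/2$ has a supporting line at every point, which proves convexity.

By Lemma 4, (6) and the choice of $N$, the last two iterates $\theta^{N-1}$ and $\theta^N$ lie in $\mathcal D$ and are within $1/n+2\Delta/\gamma$ of $\bar\theta_t$. Apply (8) with $\theta=\theta^{N-1}$, $\theta^+=\theta^N$ and $w=\bar\theta_t$. It gives

$$0\le F(\theta^N)-P(t)\lesssim(\Delta+1/n)^2.$$

Now use (1). □

### A.3 Proof of Theorem 1

*Initialization.* Apply (R2) to $v=\theta^*$, with $T$ the set of corrupted indices. It gives $\sqrt{3\gamma}\|\theta^*\|\le1+\max_i|\tilde y_i|$, so $\|\theta^*\|\le\beta_0$.

Suppose that the run at scale $\beta$ starts within distance $\beta$ of $\theta^*$. By Lemma 4 and (7), it ends within distance $\beta(1/n+1/4)\le\beta/2$, and it preserves the support condition in $\mathcal D$. By induction, $\theta^0\in\mathcal D$ and $\|\theta^0-\theta^*\|\le1/2$.

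In cases (a) and (b), (R5) gives $\|\nabla L(\theta^*)\|_\infty\le\lambda$. So in the last run, $\Psi_0(\theta^*)$ is supported in $S$ and lies within $2\lambda\sqrt k$ of $\theta^*$. Iterating (6) with $\theta'=\theta^*$ gives

$$\|\theta^0-\theta^*\|\lesssim\sqrt\varepsilon+\lambda\sqrt k+1/n.\tag{9}$$

*Bisection.* The initial interval contains $t^*$ and lies in $[t^*-2,t^*+2]$. Put $G(t)=P(t+1)-P(t-1)$. By Lemma 6, $G(t)-2\gamma t$ is non-decreasing there, and the algorithm evaluates $G$ with error $O(\varepsilon+n^{-2})$. Lemma 1 bounds $|G(t^*)|$. Hence there is

$$\kappa\lesssim\varepsilon+\sqrt{\log(2/\delta)/n}+k\lambda^2$$

such that the computed difference is positive for $t>t^*+\kappa$ and negative for $t<t^*-\kappa$. The left endpoint therefore never exceeds $t^*+\kappa$, and the right endpoint never falls below $t^*-\kappa$. Thus $|\hat t-t^*|\le\kappa+1/n$.

*Coordinates outside $A$.* There are none in case (c). Otherwise, $\|a_{A^c}\|_\infty\le s^{-1/2}\le\lambda$. The vector $\check\theta-\theta^*$ is $2k$-sparse and has norm at most $2\|\theta^0-\theta^*\|$. By (9),

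$$|\langle a_{A^c},\check\theta-\theta^*\rangle|\lesssim\lambda\sqrt k\,\big(\sqrt\varepsilon+\lambda\sqrt k+1/n\big)\lesssim\varepsilon+k\lambda^2+1/n.$$

We have $k\lambda^2\lesssim r$, and the increase of $\varepsilon$ in case (b) is also $O(r)$. Undoing the scaling multiplies the error by $O(\sigma)$, which proves the bound.

The algorithm solves (2) at most once and calls STEP $O(N(\log n+\log\beta_0))$ times. Since $\log\beta_0$ is at most polynomial in the input size, the running time follows. □

### A.4 Proof of Corollary 2

Take a $1/2$-net of the unit sphere on each set of $\min(j,p)$ coordinates. Their union $\mathcal N$ has at most $(5p)^j$ points. Apply Theorem 1 to each $a\in\mathcal N$, with $\delta=1/(p|\mathcal N|)$. Every estimate then has error at most $C\sigma\varepsilon$.

Work in the original units. By convex programming, find $\hat\theta$ such that $\|\hat\theta-\theta^0\|\le C\sigma$ and $|\langle a,\hat\theta\rangle-\hat\theta_a|\le C\sigma\varepsilon$ for all $a\in\mathcal N$. The vector $\theta^*$ is feasible.

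Put $h=(\hat\theta-\theta^*)/\sigma$. Then $\|h\|\lesssim1$, and the $j$ largest entries of $h$ have Euclidean norm $O(\varepsilon)$. Every other entry is therefore $O(\varepsilon/\sqrt j)$. These other entries have $\ell_q$ norm $O\big((\varepsilon/\sqrt j)^{1-2/q}\big)$, which is $O(\varepsilon)$ by the choice of $j$. □

### A.5 Proof of Theorem 2

*The instances.* Put $k'=k-1$. Let $v\in\mathbb R^{p-1}$ have entries $1/\sqrt{k'}$ on a uniformly random set of $k'$ coordinates, and zeros elsewhere. For $0\le\rho\le1/2$, draw independent $x,y\sim N(0,1)$ and $G\sim N(0,I_{p-1})$. Set

$$g=(x+y)/\sqrt2,\qquad z=\rho gv+G.$$

The features are $(x,z)$ and the label is $y$. The map $(x,y,G)\mapsto(x,y,z)$ is within $\rho$ of the identity in spectral norm, so $I/4\preceq\Sigma\preceq9I/4$. Completing the square in the joint density gives

$$y\mid(x,z)\sim N\Big(\frac{\sqrt2\rho\langle v,z\rangle-\rho^2x}{2+\rho^2},\ \frac2{2+\rho^2}\Big).$$

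This is a Gaussian instance with $\theta_1^*=-\rho^2/(2+\rho^2)$. The choice $\rho=0$ gives $\mathbb Q$.

For an independent copy $v'$, the overlap $J=k'\langle v,v'\rangle$ is hypergeometric. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963). Since $k'^2/(p-1)\le p^{-1/3}$,

$$\mathbb E\,p^{J/6}\le\exp(p^{-1/6}).\tag{10}$$

We use the following identities (Kunisky et al., 2019). Let $\Lambda$ be the likelihood ratio of $V+N(0,I)$ to $N(0,I)$, where $V$ is a bounded random vector. Let $\Lambda^{\le D}$ be its projection onto polynomials of degree at most $D$. For an independent copy $V'$, the squared $L^2$ norms under $N(0,I)$ are

$$\|\Lambda\|^2=\mathbb Ee^{\langle V,V'\rangle},\qquad\|\Lambda^{\le D}\|^2=\sum_{d\le D}\frac{\mathbb E\langle V,V'\rangle^d}{d!}.\tag{11}$$

We apply them conditionally on $(x_i,y_i)_{i\in[n]}$, whose law does not depend on $\rho$.

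*Part 1.* Take $\rho^2=k'\log p/(12n)\le1/12$ and no corruption. By (11) and (10), the $\chi^2$ divergence of the mixture over $v$ from $\mathbb Q$ satisfies

$$1+\chi^2=\mathbb E(1-2\rho^2J/k')^{-n/2}\le\mathbb Ee^{2n\rho^2J/k'}\le\exp(p^{-1/6})\le2.$$

The total variation distance is thus at most $1/2$. Le Cam's two-point argument gives the term $k\log p/n$.

For the other two terms, keep $\Sigma=I$ and compare $\theta^*=0$ with $\theta^*=(t,0,\dots,0)$. One sample has Kullback–Leibler divergence $t^2/2$. For $t=n^{-1/2}$, Pinsker's inequality bounds the distance between the full samples by $1/2$. For $t=\varepsilon$, the samples can be coupled so that each pair differs with probability at most $\varepsilon/2$. By Markov's inequality, the adversary can then turn one dataset into the other with probability at least $1/2$. Le Cam's argument applies in both cases, and the largest of the three bounds gives the claim.

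*Part 2.* Put $\varepsilon_1=\varepsilon/2$. Let $w_i$ be i.i.d., equal to $1$ with probability $1-\varepsilon_1$ and to $-(1-\varepsilon_1)/\varepsilon_1$ otherwise. Then $\mathbb Ew_i=0$. Define $\mathbb P$ by

$$z_i=\rho g_iw_iv+G_i.$$

Only samples with $w_i\ne1$ are corrupted. By Chernoff's bound, there are more than $\varepsilon n$ of them with probability at most $e^{-\varepsilon n/6}$.

In (11) we now have $\langle V,V'\rangle=\rho^2JY/k'$, where $Y=\sum_iY_i$ and $Y_i=g_i^2w_iw_i'$. The $Y_i$ are i.i.d., centered and independent of $J$. Put $\nu=n\varepsilon^2$. For $d\ge2$, we have $\mathbb E|w_i|^d\le2\varepsilon_1^{1-d}$ and $\mathbb Eg_i^{2d}\le(2d)^d$. Hence

$$n\,\mathbb E|Y_1|^d\le\nu\,(2d/\varepsilon_1^2)^d.$$

Rosenthal's inequality, with the constants of Pinelis (1994), states that

$$(\mathbb E|Y|^d)^{1/d}\le C\Big(\sqrt{dn\,\mathbb EY_1^2}+d\,(n\,\mathbb E|Y_1|^d)^{1/d}\Big).$$

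For $2\le d\le D$, the right side is at most $C\varepsilon^{-2}(\sqrt{d\nu}+d^2\nu^{1/d})$. Since $\nu\ge d^3$, we have $\nu^{1/2-1/d}\ge d^{3/2}/4$. It follows that $(\mathbb E|Y|^d)^{1/d}\le C_1\sqrt{Dn}/\varepsilon$ for an absolute constant $C_1$.

Choose

$$\rho^2=\min\Big\{\frac14,\ \frac{\varepsilon k'\log p}{6C_1\sqrt{Dn}}\Big\}.$$

Then $|\theta_1^*|$ has the required size. Using $\mathbb EY=0$, (11) and (10),

$$\mathbb E_{\mathbb Q}(\Lambda^{\le D})^2\le\sum_{d\ge0}\frac{\mathbb E(J\log p/6)^d}{d!}\le\exp(p^{-1/6})\le1+2p^{-1/6}.$$

For any polynomial $f$ of degree at most $D$,

$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\mathbb E_{\mathbb Q}\big[(f-\mathbb E_{\mathbb Q}f)(\Lambda^{\le D}-1)\big].$$

The Cauchy–Schwarz inequality finishes the proof. □

## B Auxiliary Proofs

### B.1 Proof of Lemma 2

We first choose $C_0,\eta,\gamma$, which determine $R$ and $B$. We then choose $c_0\le1$, and finally the constant $c$ of Theorem 1. Put $s'=\min(8s,p)$. In all three cases, $s'\log(ep/s')\le Cc_0n$, and $n/\log p$ exceeds any required constant. Each failure probability below can therefore be made at most $1/(10p)$.

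*(R1) and (R4) under Assumption 2.* We use the sub-Gaussian covariance bound (Vershynin, 2018, Sections 4.6–4.7) and a union bound over supports. With probability at least $1-2e^{-x}$, every principal submatrix of $X^\top X/n-\Sigma$ of order $j$ has norm at most $C(\sqrt h+h)$, where $h=(j\log(ep/j)+x)/n$.

Take $x=C\log p$. For $j=s'$ the bound is $O(1)$, and for $j=\min(2m,p)$ it is $O(m\omega)$. Dividing the features by a large $C_0$ gives (R1), $\Sigma\preceq I$, and (R4) with $E=X^\top X/n-\Sigma$.

*(R1) and (R4) in case (b).* Each entry is clipped with probability at most $C/\tau^4=C\omega^2$. By the Cauchy–Schwarz inequality, clipping changes each entry of the second moment matrix by at most $C\omega$.

Products of clipped entries have bounded variance and magnitude at most $\tau^2=1/\omega$. Bernstein's inequality and a union bound then show that all entries of $X^\top X/n-\Sigma$ are $O(\omega)$. Since $s\omega\le1$, scaling by $C_0$ gives (R1) and (R4).

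Clipping changes a clean label only if it affects a coordinate in $S$. By Chernoff's bound, this happens for at most $Ck\log p$ samples. The enlarged $\varepsilon$ accounts for them.

*(R2).* By Assumptions 1 and 3, the Paley–Zygmund inequality and the independence of the noise, there are $c_1,\eta>0$ such that, before clipping,

$$\Pr\big(|\langle X_i,v\rangle|\ge c_1,\ |e_i|\le1\big)\ge4\eta\quad\text{for every unit vector }v.$$

For $s'$-sparse $v$, clipping lowers this probability by at most $Cs\omega^2$, which is at most $\eta$ when $c_0$ is small.

On a fixed support, these events form a class of VC dimension $O(s')$. Their empirical frequencies are therefore uniformly within $C\sqrt{s'/n}+\eta/2\le\eta$ of their probabilities, except with probability $e^{-n\eta^2/2}$. Take a union bound over the at most $(ep/s')^{s'}$ supports. Every $s'$-sparse unit vector then has at least $2\eta n$ indices satisfying its event, and at least $\eta n$ of them lie outside $T$. This proves (R2) with $\gamma=\min\{\eta c_1^2/3,\,1/4\}$.

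*(R3).* Condition on a design satisfying (R1) and on all the $|e_i|$. Write $e_i=\epsilon_i|e_i|$ with independent uniform signs $\epsilon_i$.

The superlevel sets of $x\mapsto\psi(x/\beta)$ on $[0,\infty)$ are intervals, and $0\le\psi\le B$ there. Integrating over the levels, it suffices to show that

$$\Big|\frac1n\sum_{i:\,|e_i|\in\mathcal I}\epsilon_i\langle X_i,v\rangle\Big|\le\frac\gamma{20B}$$

for all intervals $\mathcal I$ and all $s'$-sparse unit vectors $v$.

The intervals determine at most $(n+1)^2$ index sets. It is enough to prove half the bound on a $1/2$-net of each support, and these nets have at most $(5ep/s')^{s'}$ points in total. By Hoeffding's inequality and (R1), each pair of an index set and a net point fails with probability at most $2\exp\big(-n\gamma^2/(3200B^2)\big)$. The union bound succeeds when $c_0$ and $c$ are small.

*(R5).* Under the same conditioning, Hoeffding's inequality and (R1) give

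$$\Pr\big(\|\nabla L(\theta^*)\|_\infty>B/\sqrt s\big)\le2pe^{-n/(2s)}\le2p^{1-1/(2c_0)}.$$

This is at most $1/(10p)$ when $c_0$ is small. □
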